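\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,graphicx}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eb}{\epsilon_{bias}}

\begin{document}
\title{Nearly Minimax-Optimal Concave Scalarized Multi-Objective Reinforcement Learning with a Trust Region Based Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision problems with several objectives often ask for a policy that maximizes a concave function of $M$ discounted returns. For general parameterized policies, Bai, Agarwal and Aggarwal gave a bound of $\cO(\frac{M^4\sigma^2}{(1-\gamma)^8\epsilon^4})$ trajectories, and Ganesh and Aggarwal reduced the dependence on $\epsilon$ to $\tO(\epsilon^{-2})$. Both results need a smooth scalarization and impose their assumptions at every parameter. This paper proposes a model-free trust region algorithm whose last iterate is $\epsilon$-optimal, up to the same approximation error, after $\tO(\frac{M^2}{(1-\gamma)^{7/2}\epsilon^2})$ trajectories. The scalarization need not be differentiable, and the Fisher information and approximation assumptions are needed only on a superlevel set of the objective. A lower bound shows that the exponents of $M$, $1-\gamma$ and $\epsilon$ are all optimal under these assumptions.
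\end{abstract}

\section{Introduction}
Reinforcement learning (RL) usually maximizes the expected discounted sum of one reward. Policy based methods do so without a model of the dynamics, which makes them suitable for large or continuous spaces. When a system serves several users or criteria, however, its performance is a non-linear function of several returns. This paper studies the problem
\begin{equation}\label{eq:problem}
\max_\pi f(J_1^\pi,\cdots,J_M^\pi),
\end{equation}
where $J_m^\pi$ is the discounted return of the $m^{th}$ reward and $f$ is concave. Many natural choices of $f$ are not differentiable, as two examples show.

\begin{example}\label{ex:minmax}
(Max-Min Scheduling) A scheduler gives a channel to one of $M$ users in each slot, and the chosen user receives a unit reward. The service of the worst-off user is $f(\bm J^\pi)=\min_m J_m^\pi$.
\end{example}
\begin{example}
(Service Guarantees) A server earns revenue $J_1^\pi$ and pays a price $c$ per unit by which queue $m$ falls short of a promised throughput $b_m$. Its profit is $f(\bm J^\pi)=J_1^\pi-c\sum_{m\ge2}(b_m-J_m^\pi)_+$.
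\end{example}

\citet{bai} gave a model-free guarantee for \eqref{eq:problem} with general parameterization. Their main theorem states that policy gradient has average gap at most $\frac{\sqrt{\eb}}{1-\gamma}+\epsilon$ after $\cO(\frac{M^4\sigma^2}{(1-\gamma)^8\epsilon^4})$ trajectories. Here $\gamma$ is the discount factor, $\sigma^2$ is a gradient variance, and $\eb$ is the approximation error of the policy class. They name two limitations: the smoothness required of $f$, and the factor $M^4$, where model-based methods have $M^2$. \citet{ganesh} obtained $\tO(\epsilon^{-2})$, again for smooth $f$.

These analyses share a further difficulty. \citet{naskar} showed that Fisher non-degeneracy and bounded approximation error, when assumed on all of $\R^d$, already place \emph{every} policy of the class within $\frac{\sqrt{\eb}}{1-\gamma}$ of the optimum (see Remark \ref{rem:local}). To certify any learning, a theorem must assume less.

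Our approach estimates the objective itself on a ball of parameters, using one batch of trajectories, and moves only to a point that is certified to be better. No derivative of $f$ is estimated, and with high probability the objective never decreases. The contributions are the following.
\begin{itemize}
\item We prove a last-iterate, high-probability bound of $\tO(\frac{M^2}{(1-\gamma)^{7/2}\epsilon^2})$ trajectories (Theorem \ref{thm:main}). It needs no smoothness of $f$ or of the score function. For max-min fairness, the factor $M^2$ becomes logarithmic.
\item We impose the Fisher and approximation assumptions only on policies that are at most $\epsilon$ worse than the initial one. In this form they allow the initial policy to be far from optimal.
\item If the score is Lipschitz, as \citet{bai} and \citet{ganesh} assume, the algorithm can be run in polynomial time with the same three exponents (Theorem \ref{thm:poly}).
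\item We prove that every algorithm needs $\Omega(\frac{M^2}{(1-\gamma)^{7/2}\epsilon^2})$ trajectories on a family whose dimension and condition number are polylogarithmic (Theorem \ref{thm:lower}).
\end{itemize}
To our knowledge, the exponent $7/2$ is new in both directions even for standard RL, where $M=1$ and $f$ is linear.

\section{Related Work}
\begin{table}[htbp]
\centering
\renewcommand\arraystretch{1.4}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
& Works & Trajectories & Scalarization & Guarantee\\ \hline
Upper bounds & \citet{bai} & $\cO(M^4\sigma^2h^8/\epsilon^4)$ & Concave, smooth & Average iterate\\ \hline
& \citet{ganesh} & $\tO(M^2h^4/\epsilon^2)$\,$^\dagger$ & Concave, smooth & Average iterate\\ \hline
& \citet{cesani} & $\tO(h^4/\epsilon^2)$ & Linear, $M=1$ & Last iterate\\ \hline
& \textbf{This Work} & $\tO(M^2h^{7/2}/\epsilon^2)$ & Concave, Lipschitz & Last iterate\\ \hline
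Lower bounds & \citet{cesani} & $\Omega(h^2/\epsilon^2)$ & Linear, $M=1$ & Any algorithm\\ \hline
& \textbf{This Work} & $\Omega(M^2h^{7/2}/\epsilon^2)$ & Linear & Any algorithm\\ \hline
\end{tabular}}
\caption{Results for general parameterization, with $h=1/(1-\gamma)$. Constants of the policy class, including its dimension, are suppressed. $^\dagger$This count follows from the parameters in their Theorem 1. The error there is $\tO(\epsilon)$, which hides a further problem-dependent constant.}
\label{tab:compare}
\end{table}

Table \ref{tab:compare} lists the closest results. We discuss them below, together with the sources of our techniques.

\textbf{Policy Optimization with Cumulative Return:} The transferred approximation error is due to \citet{agarwal}, and \citet{liu} combined it with Fisher non-degeneracy. \citet{ding} derived gradient domination from these two conditions; Lemma \ref{lem:ascent} adapts that argument to non-smooth $f$. Rates of order $\epsilon^{-2}$ were obtained by \citet{fatkhullin}, \citet{mondal} and \citet{cesani}. The last work places the horizon exponent between $2$ and $4$. Its upper bound assumes smooth scores and, unlike ours, has no explicit dimension factor. \citet{naskar} avoid global Fisher non-degeneracy for a single objective by fitting the update under an exploratory policy. We keep the original conditions and localize them.

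\textbf{Policy Optimization with General Objective Function:} Model-based methods for \eqref{eq:problem} are studied by \citet{modelbased}. \citet{zhang} obtain $\tO(\epsilon^{-2})$ for smooth utilities on finite spaces, assuming that the map from parameters to occupancy measures can be inverted. They also control importance weights by limiting the step length, as we do. \citet{ganesh} reduce the bias of the estimated gradient of $f$ by multi-level Monte Carlo, which relies on that gradient being Lipschitz.

\textbf{Techniques:} Maximizing an importance-sampled surrogate near the current policy is the idea of \citet{schulman} and \citet{metelli}. We use the per-decision weights of \citet{precup} and the median-of-means estimator \citep[see][]{lugosi}. The penalization argument in Lemma \ref{lem:ascent} is in the spirit of \citet{ekeland}. That a random walk can escape the shallow local optima of an empirical objective was shown for Langevin dynamics by \citet{hitting}. Our lower bound draws on the hidden paths of \citet{aldous} and the chain constructions of \citet{carmon} and \citet{arjevani}. The new task is to realize such a chain in logarithmic dimension, inside an MDP that satisfies the Fisher and approximation assumptions.

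\section{Formulation}\label{sec:form}
Let $(\mathcal S,\mathcal A,\mathbb P,r_1,\cdots,r_M,\gamma,\rho)$ be a discounted Markov Decision Process (MDP) with initial distribution $\rho$. The spaces may be continuous, and the available actions may depend on the state. The learner knows neither $\mathbb P$ nor the rewards, and samples trajectories that start from $\rho$. We write $h=1/(1-\gamma)$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as:reward}
Every reward $r_m$ takes values in $[0,1]$.
\end{assumption}

The returns $J_m^\pi=\E[\sum_{t\ge0}\gamma^tr_m(s_t,a_t)]$ form a vector $\bm J^\pi\in[0,h]^M$. Let $A_m^\pi=Q_m^\pi-V_m^\pi$ be the advantage function of $r_m$. Let $\nu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi((s_t,a_t)\in\cdot)$ be the state-action visitation measure, and let $\pi^*$ be an optimal policy for \eqref{eq:problem}. The parameterized policies $\pi_\theta$, $\theta\in\R^d$, are given by positive densities.

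\begin{assumption}\label{as:score}
The score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ is continuous in $\theta$, and $\|\psi_\theta(s,a)\|\le G$ for all $\theta,s,a$.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f:\R^M\to\R$ is concave, and $|f(\bm x)-f(\bm y)|\le L\|\bm x-\bm y\|_\infty$ on $[0,h]^M$.
\end{assumption}

\begin{remark}
In \citet{bai}, the partial derivatives of $f$ are Lipschitz and bounded by a constant $C$. The bound alone gives Assumption \ref{as:f} with $L=MC$. Rates stated in terms of $M$ use this normalization. For $f=\min_m J_m$ we have $L=1$.
\end{remark}

We write $u(\theta)=f(\bm J^{\pi_\theta})$. This function is in general neither concave nor differentiable, but it is Lipschitz.

\begin{lemma}\label{lem:lip}
The return of $\pi_\theta$ for any reward $r$ with values in $[0,1]$ is continuously differentiable in $\theta$, with gradient norm at most $Gh^{3/2}$. Hence $u$ is $\ell$-Lipschitz with $\ell=LGh^{3/2}$.
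\end{lemma}
\begin{proof}
By dominated convergence, $\E[r(s_t,a_t)]$ has the continuous gradient $\E[r(s_t,a_t)\sum_{i\le t}\psi_\theta(s_i,a_i)]$. The scores are martingale differences, so its norm is at most $G\sqrt{t+1}$. The discounted series of gradients thus converges uniformly, and $\sum_t\gamma^t\sqrt{t+1}\le\sqrt{h\cdot h^2}$ by Cauchy--Schwarz.
\end{proof}

\section{Trust Region Method for Joint Optimization}\label{sec:method}
Fix an accuracy $\epsilon\in(0,Lh/2]$ and a failure probability $\delta\in(0,1)$. The method has two more inputs, a rate $\alpha\in(0,1]$ and a precision $\Lambda\ge4$, which are chosen in Section \ref{sec:main}. Define
\begin{equation}\label{eq:schedule}
R=\frac1{G\sqrt h},\qquad \zeta=\frac{\alpha\epsilon}{16\Lambda},\qquad \Delta_k=Lh\Big(1-\frac{\alpha}{32}\Big)^k,\qquad g_k=\frac{\alpha\Delta_k}{16},
\end{equation}
and let $K$ be the first index with $\Delta_K\le\epsilon$. Then $K\le\lceil\frac{32}{\alpha}\log\frac{Lh}{\epsilon}\rceil$, and
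\begin{equation}\label{eq:gain}
\Delta_{k+1}=\Delta_k-g_k/2,\qquad g_k\ge\Lambda\zeta\ge4\zeta\qquad(k<K).
\end{equation}

\subsection{Proposed Estimator}
In round $k$ we estimate $u$ on the closed ball $\mathcal B_k$ of radius $R$ around $\theta^k$. For a trajectory $\tau$ of $\pi_{\theta^k}$ and $\theta\in\mathcal B_k$, let
\begin{equation}
X_m(\tau,\theta)=\sum_{t=0}^{H-1}\gamma^tr_m(s_t,a_t)\prod_{i=0}^t\frac{\pi_\theta(a_i|s_i)}{\pi_{\theta^k}(a_i|s_i)}.
\end{equation}
We sample $N_2$ groups of $N_1$ trajectories. Let $\hat J_m(\theta)$ be the median of the $N_2$ group averages of $X_m(\cdot,\theta)$, clipped to $[0,h]$. Let $[\theta]\in\mathcal B_k$ be the point of the grid $\theta^k+\eta\mathbb Z^d$ obtained by rounding each coordinate of $\theta$ towards $\theta^k$. The estimator is
\begin{equation}\label{eq:surrogate}
\hat u_k(\theta)=f\big(\hat J_1([\theta]),\cdots,\hat J_M([\theta])\big).
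\end{equation}
With $P=6\sqrt dLh/\zeta$, its parameters are
\begin{equation}\label{eq:param}
\eta=\frac{2R}{P}=\frac{\zeta}{3\ell\sqrt d},\qquad H=\Big\lceil h\log\frac{3Lh}{\zeta}\Big\rceil,\qquad N_1=\Big\lceil\Big(\frac{30Lh}{\zeta}\Big)^2\Big\rceil,
\end{equation}
and $N_2$ is the least odd integer above $8[d\log(1+P)+\log(2MK/\delta)]$.

We call $\theta\in\mathcal B_k$ \emph{improving} if $\hat u_k(\theta)\ge\hat u_k(\theta^k)+g_k$. Algorithm \ref{alg:main} looks for such a point in each round. The search in line 4 uses no new samples, and we consider two ways to perform it.

\begin{algorithm}[tb]
\caption{Trust Region Method for Joint Optimization of Multi-Objective RL}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input $\theta^0,\epsilon,\delta,\alpha,\Lambda$, and set the parameters by Eq. \eqref{eq:schedule} and \eqref{eq:param}
\FOR{$k=0,\cdots,K-1$}
\STATE Sample $N_1N_2$ trajectories of length $H$ under $\pi_{\theta^k}$, which define $\hat u_k$ by Eq. \eqref{eq:surrogate}
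\STATE Search $\mathcal B_k$ for an improving point
\STATE Let $\theta^{k+1}$ be the point found, or $\theta^k$ if none is found
\ENDFOR
\STATE Return $\theta^K$
\end{algorithmic}
\end{algorithm}

\textbf{Grid search} tests every grid point of $\mathcal B_k$. Its running time is exponential in $d$.

\textbf{Random walk search} runs a lazy Metropolis chain. Define
\begin{equation}\label{eq:w}
w(t)=\cos^2(\pi t/2)\,\mathbf 1\{|t|\le1\},
\end{equation}
and let $Z\in\R^d$ have independent coordinates with density $w$, drawn afresh at each use. With $\beta=4g_k/(\zeta R)$, put
\[
\hat W(x)=\exp\Big(\frac{\hat u_k(x)-\hat u_k(\theta^k)}{\zeta}-\beta\|x-\theta^k\|\Big)\quad\text{on }\mathcal B_k,
\]
and $\hat W=0$ elsewhere. The chain starts at $x_0=\theta^k+\eta Z$. At each step it stays in place with probability $1/2$. Otherwise it proposes $x'=x+\eta Z$ and accepts with probability $\min\{1,\hat W(x')/\hat W(x)\}$. The search returns the first improving point among $x_0,\cdots,x_T$, where $T=\lceil32P^3\rceil$.

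\subsection{Bounding the Error of the Estimator}
The radius $R$ is small enough that discounting offsets the growth of the importance weights. The next two lemmas are proved in Appendix \ref{app:est}.

\begin{lemma}\label{lem:moment}
For $\theta\in\mathcal B_k$, we have $|\E X_m(\tau,\theta)-J_m^{\pi_\theta}|\le h\gamma^H$ and $\E[X_m(\tau,\theta)^2]\le25h^2$.
\end{lemma}

\begin{lemma}\label{lem:uniform}
Given the earlier rounds, with probability at least $1-\delta/(2K)$,
\begin{equation}\label{eq:accurate}
|\hat u_k(\theta)-u(\theta)|\le\zeta\qquad\forall\theta\in\mathcal B_k.
\end{equation}
\end{lemma}

\subsection{Properties of the Objective Function}
Let $\partial f$ be the superdifferential of $f$, and write $A^\theta_\lambda=\sum_m\lambda_mA_m^{\pi_\theta}$. A finite concave function is locally Lipschitz, and its directional derivative is the minimum over its supergradients. With the policy gradient theorem \citep{sutton}, the one-sided derivative of $u$ in a direction $v$ is therefore
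\begin{equation}\label{eq:dirder}
u'(\theta;v)=\min_{\lambda\in\partial f(\bm J^{\pi_\theta})}h\,v^T\E_{\nu^{\pi_\theta}}[\psi_\theta A_\lambda^\theta].
\end{equation}
The performance difference lemma \citep{kakade} states that $J_m^{\pi^*}-J_m^{\pi_\theta}=h\E_{\nu^{\pi^*}}[A_m^{\pi_\theta}]$. As in \citet{bai}, concavity then gives
\begin{equation}\label{eq:pdl}
f(\bm J^{\pi^*})-u(\theta)\le h\,\E_{\nu^{\pi^*}}[A_\lambda^\theta]\qquad\forall\lambda\in\partial f(\bm J^{\pi_\theta}).
\end{equation}

\section{Main Result}\label{sec:main}
The two remaining assumptions concern only the superlevel set
\[
\Theta_0=\{\theta\in\R^d:u(\theta)\ge u(\theta^0)-\epsilon\}.
\]

\begin{assumption}\label{as:fisher}
There is $\mu_F>0$ such that $F_\rho(\theta):=\E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^T]\succeq\mu_FI_d$ for all $\theta\in\Theta_0$.
\end{assumption}

We call $\kappa=G^2/\mu_F$ the condition number. Taking traces shows that $d\le\kappa$.

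\begin{assumption}\label{as:transfer}
For all $\theta\in\Theta_0$ and $\lambda\in\partial f(\bm J^{\pi_\theta})$, the natural gradient direction $\omega_\lambda^\theta=hF_\rho(\theta)^{-1}\E_{\nu^{\pi_\theta}}[\psi_\theta A_\lambda^\theta]$ satisfies
\[
\E_{\nu^{\pi^*}}\Big[\big((1-\gamma)\psi_\theta^T\omega_\lambda^\theta-A_\lambda^\theta\big)^2\Big]\le\eb.
\]
\end{assumption}

\begin{remark}\label{rem:local}
For differentiable $f$, these are Assumptions 6 and 7 of \citet{bai}, restricted to $\Theta_0$. Their hypotheses on the parameter space $\R^d$ therefore imply Assumptions \ref{as:reward}--\ref{as:transfer}.

The restriction matters. \citet[Theorem 3.5]{naskar} prove that if a differentiable function $u$ is bounded below and $u^*-u\le\epsilon_0+c\|\nabla u\|$ on all of $\R^d$, then $u^*-u\le\epsilon_0$ everywhere. By Lemma \ref{lem:ascent}(i) below, the unrestricted assumptions thus make every $\pi_\theta$ optimal up to $h\sqrt{\eb}$.

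The restricted assumptions do not have this consequence. In Example \ref{ex:minmax}, take a single state, softmax policies with the last logit fixed at zero, any $\theta^0$, and $\epsilon\le u(\theta^0)/2$. On $\Theta_0$, all action probabilities are at least $p=\frac12\min_m\pi_{\theta^0}(m)$, so we may take $\mu_F=p/M$. The scores span all functions of the action with mean zero, so $\eb=0$.
\end{remark}

\subsection{Global Convergence in Multi-Objective Setting}
We measure progress by the gap in excess of the approximation error,
\[
D(\theta)=f(\bm J^{\pi^*})-h\sqrt{\eb}-u(\theta),
\]
and from now on we set
\begin{equation}\label{eq:alpha}
\alpha=\frac{R\mu_F}{G}=\frac{1}{\kappa\sqrt h}.
\end{equation}
The first lemma shows that every trust region contains a point that removes a fixed fraction of this gap. The second turns such local progress into a global guarantee. Both lemmas and Theorem \ref{thm:main} are proved in Appendix \ref{app:main}.

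\begin{lemma}\label{lem:ascent}
Let $\theta\in\Theta_0$ and $v(\theta)=F_\rho(\theta)^{-1}\E_{\nu^{\pi^*}}[\psi_\theta]$.
\begin{itemize}
\item[(i)] We have $\|v(\theta)\|\le G/\mu_F$ and $u'(\theta;v(\theta))\ge D(\theta)$.
\item[(ii)] If $D(\theta)>0$, some $\theta'$ with $\|\theta'-\theta\|\le R$ has $u(\theta')\ge u(\theta)+\alpha D(\theta)/4$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:frame}
In any round where \eqref{eq:accurate} holds, $u(\theta^{k+1})\ge u(\theta^k)$. Suppose that \eqref{eq:accurate} holds in all rounds, and that the search finds an improving point whenever $D(\theta^k)>\Delta_{k+1}$. Then $D(\theta^k)\le\Delta_k$ for all $k\le K$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reward}--\ref{as:transfer} hold. Run Algorithm \ref{alg:main} with grid search, $\Lambda=4$, and $\alpha$ from Eq. \eqref{eq:alpha}. With probability at least $1-\delta$, the objective never decreases and
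\begin{equation}\label{eq:goal}
f(\bm J^{\pi^*})-f(\bm J^{\pi_{\theta^K}})\le\frac{\sqrt{\eb}}{1-\gamma}+\epsilon.
\end{equation}
The trajectories have length $\cO(h\log\frac{\kappa Lh}{\epsilon})$, and their number is
\begin{equation}\label{eq:count}
\cO\bigg(\frac{\kappa^3L^2}{(1-\gamma)^{7/2}\epsilon^2}\Big(d\log\frac{\kappa Lh}{\epsilon}+\log\frac M\delta\Big)\log\frac{Lh}{\epsilon}\bigg).
\end{equation}
For $L=MC$ with $C$ and $\kappa$ fixed, this is $\tO\big(\frac{M^2}{(1-\gamma)^{7/2}\epsilon^2}\big)$.
\end{theorem}

The estimator $\hat u_k$ can have local maxima that $u$ does not have. With a Lipschitz score, the random walk escapes them in polynomial time (see Appendix \ref{app:walk} for the proof).

\begin{theorem}\label{thm:poly}
In addition to Assumptions \ref{as:reward}--\ref{as:transfer}, let $\psi_\theta(s,a)$ be $B$-Lipschitz in $\theta$ for all $s,a$. Run Algorithm \ref{alg:main} with random walk search, $\alpha$ from Eq. \eqref{eq:alpha}, and the least integer $\Lambda\ge4$ such that
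\begin{equation}\label{eq:Lambda}
\Lambda\ge d\kappa\Big(1+\frac{3B}{G^2\sqrt h}\Big)\qquad\text{and}\qquad\Lambda\ge(d+4)\log P+\log\frac{2K}{\delta}.
\end{equation}
With probability at least $1-\delta$, the objective never decreases and \eqref{eq:goal} holds. The number of trajectories is
\[
\tO\bigg(\frac{d^3\kappa^5L^2}{(1-\gamma)^{7/2}\epsilon^2}\Big(1+\frac{B\sqrt{1-\gamma}}{G^2}\Big)^2\bigg).
\]
The number of arithmetic operations, random draws, and evaluations of $f$ and $\pi_\theta$ is polynomial in $M$, $\kappa$, $h$, $L/\epsilon$, $B/G^2$ and $\log(1/\delta)$.
\end{theorem}

\subsection{A Matching Lower Bound}
In the next theorem, an algorithm may choose its actions by any history-dependent rule and may output any policy. It knows everything except which member of the family it faces. The proof is in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,h_0>0$ with the following property. Let $M\ge1$, $h\ge h_0$, $0<\epsilon\le L$, and $f(\bm x)=\frac LM\sum_mx_m$. There are a policy class, a parameter $\theta^0$, and a finite family of MDPs that satisfy Assumptions \ref{as:reward}--\ref{as:transfer} and have $B$-Lipschitz scores, with common constants
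\[
d=\cO\Big(\log\frac{Lh}\epsilon\Big),\qquad\kappa=\cO(d^3),\qquad B=\cO(G^2\sqrt h),\qquad\eb=\cO(\epsilon^2/h).
\]
For every algorithm that samples at most $\frac{cL^2}{(1-\gamma)^{7/2}\epsilon^2}$ trajectories, there is an MDP in the family on which its output $\hat\pi$ satisfies
\[
f(\bm J^{\pi^*})-f(\bm J^{\hat\pi})>\frac{\sqrt{\eb}}{1-\gamma}+\epsilon
\]
with probability at least $1/2$.
\end{theorem}

\begin{remark}
On this family, Theorems \ref{thm:main} and \ref{thm:poly} both match Theorem \ref{thm:lower} up to logarithmic factors. The factor $L^2=M^2C^2$ comes from scaling, so the substance of Theorem \ref{thm:lower} is the horizon exponent. In both bounds it arises from about $\sqrt h$ successive stages, each of which costs about $L^2h^3/\epsilon^2$ trajectories.
\end{remark}

\section{Conclusion}
For concave scalarized multi-objective RL with a well-conditioned policy class, the number of trajectories needed is $\frac{M^2}{(1-\gamma)^{7/2}\epsilon^2}$ up to logarithmic factors. This rate is attained by the last iterate, for non-smooth scalarizations, and under assumptions on a superlevel set only. Three limitations remain. First, the powers of $\kappa$ and $d$ are not claimed to be optimal. Second, $B/G^2$ grows with the horizon in our hard instances, so the best horizon exponent for fixed $B/G^2$ is not settled. Third, the running time in Theorem \ref{thm:poly} is a polynomial of high degree, and we have not evaluated the method empirically.

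\appendix
\section{Symbol Summary}
\begin{center}
\begin{tabular}{|c|l|c|}\hline
Symbol & Definition & Reference\\ \hline
$h$, $u$ & effective horizon, objective as a function of $\theta$ & Section \ref{sec:form}\\ \hline
$G$, $L$, $\ell$ & score bound, Lipschitz constants of $f$ and $u$ & Section \ref{sec:form}\\ \hline
$R$, $\zeta$ & trust region radius, accuracy of the estimator & Eq. \eqref{eq:schedule}\\ \hline
$\Delta_k$, $g_k$ & target gap and required gain in round $k$ & Eq. \eqref{eq:schedule}\\ \hline
$\eta$, $P$ & grid width and the ratio $2R/\eta$ & Eq. \eqref{eq:param}\\ \hline
$\kappa$, $D$, $v$ & condition number, excess gap, ascent direction & Section \ref{sec:main}\\ \hline
\end{tabular}
\end{center}

\section{Bounding the Error of the Proposed Estimator}\label{app:est}
\subsection{Proof for Lemma \ref{lem:moment}}
\begin{proof}
By a change of measure, $\E X_m$ is the return of $\pi_\theta$ truncated at $H$. This gives the first claim.

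Let $Y_i=\pi_\theta(a_i|s_i)/\pi_{\theta^k}(a_i|s_i)$ and $x=GR=h^{-1/2}$. Given the history up to $s_i$, the ratio $Y_i$ has mean one and lies in $[e^{-x},e^x]$. Taking the conditional mean of $(e^x-Y_i)(Y_i-e^{-x})\ge0$ bounds its conditional second moment by $2\cosh x-1\le e^{x^2}=e^{1/h}$. Hence $\E\prod_{i\le t}Y_i^2\le e^{(t+1)/h}$. By Minkowski's inequality and $\gamma\le e^{-1/h}$,
\[
\sqrt{\E X_m^2}\le\sum_{t\ge0}e^{-t/h}e^{(t+1)/(2h)}=\frac{e^{1/(2h)}}{1-e^{-1/(2h)}}\le\sqrt e\,(1+2h)\le5h.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:uniform}}
\begin{proof}
Fix $m$ and a grid point of $\mathcal B_k$. By Chebyshev's inequality and Lemma \ref{lem:moment}, a group average is within $10h/\sqrt{N_1}\le\zeta/(3L)$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-N_2/8}$. There are at most $M(1+P)^d$ pairs of an objective and a grid point, so the total failure probability is at most $\delta/(2K)$.

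Truncation adds an error of at most $h\gamma^H\le\zeta/(3L)$, and clipping does not increase the error. Thus $|\hat u_k(\theta)-u([\theta])|\le2\zeta/3$ by Assumption \ref{as:f}. Finally, Lemma \ref{lem:lip} gives $|u([\theta])-u(\theta)|\le\ell\eta\sqrt d=\zeta/3$.
\end{proof}

\section{Proof for Theorem \ref{thm:main}}\label{app:main}
\subsection{Proof for Lemma \ref{lem:ascent}}
\begin{proof}
(i) The norm bound follows from Assumptions \ref{as:score} and \ref{as:fisher}. For any $\lambda\in\partial f(\bm J^{\pi_\theta})$,
\[
h\,v(\theta)^T\E_{\nu^{\pi_\theta}}[\psi_\theta A_\lambda^\theta]
\overset{(a)}=\E_{\nu^{\pi^*}}[\psi_\theta^T\omega_\lambda^\theta]
\overset{(b)}\ge h\E_{\nu^{\pi^*}}[A_\lambda^\theta]-h\sqrt{\eb}
\overset{(c)}\ge D(\theta).
\]
Step (a) uses the symmetry of $F_\rho$, step (b) uses Assumption \ref{as:transfer} and Jensen's inequality, and step (c) is Eq. \eqref{eq:pdl}. The direction $v(\theta)$ does not depend on $\lambda$, so Eq. \eqref{eq:dirder} gives the claim.

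(ii) If $D\le0$ at some point of the ball of radius $R$ around $\theta$, that point suffices. Otherwise let $\theta'$ minimize
\[
\log D(x)+\frac{\mu_F}{2G}\|x-\theta\|
\]
over the closed ball. Then $D(\theta')\le D(\theta)$, so $\theta'\in\Theta_0$. By (i), the one-sided derivative of this function at $\theta'$ along $v(\theta')$ is at most $-1+\frac12<0$. Hence $\theta'$ lies on the boundary. Comparing with the center gives $D(\theta')\le e^{-\alpha/2}D(\theta)\le(1-\alpha/4)D(\theta)$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:frame}}
\begin{proof}
By Eq. \eqref{eq:accurate} and \eqref{eq:gain}, moving to an improving point raises $u$ by at least $g_k-2\zeta\ge g_k/2$. This proves the first claim.

We have $D(\theta^0)\le Lh=\Delta_0$. Suppose that $D(\theta^k)\le\Delta_k$. If the search finds a point, then $D(\theta^{k+1})\le\Delta_k-g_k/2=\Delta_{k+1}$. If it does not, then $D(\theta^{k+1})=D(\theta^k)\le\Delta_{k+1}$ by hypothesis.
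\end{proof}

\subsection{Completing the Proof}
\begin{proof}
By Lemma \ref{lem:uniform}, Eq. \eqref{eq:accurate} holds in all rounds with probability at least $1-\delta/2$. On this event the objective never decreases, so all iterates lie in $\Theta_0$.

Suppose that $D(\theta^k)>\Delta_{k+1}\ge\frac{31}{32}\Delta_k$. Lemma \ref{lem:ascent}(ii) gives $\theta'\in\mathcal B_k$ with $u(\theta')-u(\theta^k)\ge3g_k$. Then
\[
\hat u_k([\theta'])-\hat u_k(\theta^k)=\hat u_k(\theta')-\hat u_k(\theta^k)\ge3g_k-2\zeta\ge g_k,
\]
so the grid search succeeds. Lemma \ref{lem:frame} now gives $D(\theta^K)\le\epsilon$, which is \eqref{eq:goal}.

The number of trajectories is
\begin{equation}\label{eq:total}
KN_1N_2=\cO\Big(\frac{\Lambda^2L^2h^2}{\alpha^3\epsilon^2}\,N_2\log\frac{Lh}{\epsilon}\Big).
\end{equation}
Substituting $\alpha^{-3}=\kappa^3h^{3/2}$ and $\Lambda=4$ gives \eqref{eq:count}.
\end{proof}

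\section{Proof for Theorem \ref{thm:poly}}\label{app:walk}
Consider a round in which \eqref{eq:accurate} holds, $u(\theta^k)\ge u(\theta^0)$, and $D(\theta^k)>\Delta_{k+1}$. We show that the walk then fails with probability at most $\delta/(2K)$. The guarantee follows from this, Lemmas \ref{lem:uniform} and \ref{lem:frame}, and a union bound. Since $P$ is linear in $\Lambda$, Eq. \eqref{eq:Lambda} gives $\Lambda=\tO(d\kappa(1+B/(G^2\sqrt h)))$, and Eq. \eqref{eq:total} gives the sample count. The running time is that of $\cO(KT)$ evaluations of the estimator.

Translate so that $\theta^k=0$, and drop the index $k$. Define
\[
\Omega=\Big\{x:\|x\|<\frac R2,\ -\frac\epsilon2<\hat u(x)-\hat u(0)<g\Big\},\qquad W(x)=\exp\Big(\frac{u(x)-\hat u(0)}\zeta-\beta\|x\|\Big).
\]
On $\mathcal B$ we have $e^{-1}\le\hat W/W\le e$. A proposal has length at most $\eta\sqrt d=\zeta/(3\ell)\le R/4$. Since $\beta\le\ell/\zeta$, it changes $\log W$ by at most $2/3$. The definitions also give
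\begin{equation}\label{eq:beta}
\frac{\beta G}{\mu_F}=\frac{\Delta}{4\zeta},\qquad\frac{32}P\le\beta\eta\le1,\qquad\Lambda\le\frac g\zeta\le P,\qquad P\ge768.
\end{equation}

\subsection{A Weighted Inequality for the True Objective}
Let $O=\{x:\operatorname{dist}(x,\Omega)<\zeta/\ell\}$. On this open set,
\[
-\epsilon/2-3\zeta\le u(x)-u(0)\le g+3\zeta\le2g.
\]
Hence $O\subset\Theta_0$ and $D\ge\Delta/2$ on $O$.

For a unit vector $y$, we have $y^TF_\rho(\theta)y=\E_{\nu^{\pi_\theta}}[(y^T\psi_\theta)^2]$. The integrand is $2GB$-Lipschitz in $\theta$. For a fixed integrand with values in $[0,G^2]$, the expectation is $G^3\sqrt h$-Lipschitz in $\theta$ by Lemma \ref{lem:lip}. So $F_\rho$ is $(2GB+G^3\sqrt h)$-Lipschitz in operator norm, and $v$ is Lipschitz on $O$ with constant
\[
\frac B{\mu_F}+\frac{G(2GB+G^3\sqrt h)}{\mu_F^2}\le\frac\kappa\alpha\Big(1+\frac{3B}{G^2\sqrt h}\Big).
\]
By Eq. \eqref{eq:Lambda}, $|\operatorname{div}v|\le\Lambda/\alpha\le\Delta/(8\zeta)$ almost everywhere on $O$. With Lemma \ref{lem:ascent}(i) and Eq. \eqref{eq:beta}, this gives
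\[
\operatorname{div}(Wv)\ge W\Big(\frac{\Delta}{2\zeta}-\frac{\Delta}{4\zeta}-\frac{\Delta}{8\zeta}\Big)=\frac{\beta G}{2\mu_F}W\qquad\text{a.e. on }O.
\]
Let $\bar\varphi$ be a $C^1$ function with compact support in $O$, and let $\|\cdot\|_W$ be the norm of $L^2(W\,dx)$. Integration by parts yields
\[
\frac{\beta G}{2\mu_F}\|\bar\varphi\|_W^2\le-2\int\bar\varphi\,(\nabla\bar\varphi^Tv)\,W\le\frac{2G}{\mu_F}\|\bar\varphi\|_W\|\nabla\bar\varphi\|_W,
\]
and therefore
\begin{equation}\label{eq:hardy}
\|\bar\varphi\|_W\le\frac4\beta\|\nabla\bar\varphi\|_W.
\end{equation}

\subsection{Transferring the Inequality to the Walk}
Let $\varphi\in L^2(\Omega)$, extended by zero, and put
\[
\bar\varphi(x)=\E\varphi(x+\eta Z),\qquad I=\int W(x)\,\E\big[(\varphi(x+\eta Z)-\varphi(x))^2\big]dx.
\]
The function $\bar\varphi$ is $C^1$ with compact support in $O$, and $\|\varphi-\bar\varphi\|_W^2\le I$ by Jensen's inequality. The vector $S=(w'(Z_i)/w(Z_i))_{i\le d}$ has mean zero and covariance $\pi^2I_d$, and
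\[
\nabla\bar\varphi(x)=-\eta^{-1}\E\big[(\varphi(x+\eta Z)-\varphi(x))S\big].
\]
Cauchy--Schwarz in each direction gives $\|\nabla\bar\varphi\|_W\le\pi\sqrt I/\eta$. By Eq. \eqref{eq:hardy},
\[
\|\varphi\|_W\le\Big(1+\frac{4\pi}{\beta\eta}\Big)\sqrt I\le\frac{14}{\beta\eta}\sqrt I.
\]
The chain is reversible with respect to $\hat W$, and its Dirichlet form is
\[
\mathcal E(\varphi)=\frac14\int\E\Big[\min\{\hat W(x),\hat W(x+\eta Z)\}(\varphi(x+\eta Z)-\varphi(x))^2\Big]dx\ge\frac I{4e^2}.
\]
The inequality holds because both points lie in $\mathcal B$ whenever the squared difference is non-zero. Thus
\[
\|\varphi\|_{\hat W}^2\le\frac{784e^3}{(\beta\eta)^2}\mathcal E(\varphi)\le16P^2\mathcal E(\varphi).
\]
The transition operator killed outside $\Omega$ is self-adjoint on $L^2(\Omega,\hat W)$, and it is positive semidefinite because the chain is lazy. Its norm is therefore at most $1-1/(16P^2)$.

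\subsection{Bounding the Failure Probability}
The density of $x_0$ is at most $\eta^{-d}$, and $\hat W\ge e^{-3}$ on its support. So the density of $x_0$, and by invariance that of every $x_t$, is at most $e^3\eta^{-d}\hat W$. The volume of $\mathcal B$ is at most $(\eta P)^d$, and $\hat W\le e^P$ on $\Omega$. The bound on the operator norm gives
\[
\Pr(x_0,\cdots,x_T\in\Omega)\le e^3P^de^Pe^{-T/(16P^2)}\le e^3P^de^{-\Lambda}.
\]
A point of $\mathcal B\setminus\Omega$ that is not improving has $\hat u(x)-\hat u(0)\le-\epsilon/2$ or $\|x\|\ge R/2$. In the first case, $\log\hat W(x)\le-\epsilon/(2\zeta)\le-\Lambda$. In the second, $\log\hat W(x)\le g/\zeta-\beta R/2=-g/\zeta\le-\Lambda$. Each $x_t$ is thus such a point with probability at most $e^3P^de^{-\Lambda}$. In total, the search fails with probability at most
\[
(T+2)e^3P^de^{-\Lambda}\le P^{d+4}e^{-\Lambda}\le\frac\delta{2K},
\]
by Eq. \eqref{eq:beta} and \eqref{eq:Lambda}. This proves Theorem \ref{thm:poly}.\qed

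\section{Proof for Theorem \ref{thm:lower}}\label{app:lower}
We take all $M$ rewards equal, so that the objective is $L$ times a single return $J$. By scaling $\epsilon$ and $\sqrt{\eb}$, we may assume $L=1$. All implied constants in this appendix are absolute, and $h_0$ is taken large enough. The letter $H$ is redefined here. Set
\begin{gather*}
n=\lceil\sqrt h\rceil,\qquad H=\lceil h\rceil,\qquad Y=\gamma^{H+1}h=\Theta(h),\qquad\delta_0=10\epsilon/Y,\\
m_0=\Big\lfloor\frac{n^2}{6\delta_0^2}\Big\rfloor,\qquad j_0=\Big\lceil\frac n{20}\Big\rceil,\qquad N=j_0m_0=\Theta\Big(\frac{h^{7/2}}{\epsilon^2}\Big),\qquad q=\lceil\log_2(n^7N)\rceil,\qquad d=2q+1.
\end{gather*}
We show that $N-1$ trajectories do not suffice.

The instance hides a sequence of $n$ codewords. Knowing one codeword gives access to a signal of size $1/n$ about the next, and to nothing about the later ones. We first build such a function, then embed it in an MDP, and finally bound the speed at which the codewords can be learned.

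\subsection{The Hidden Function}
Let $\mathcal C$ consist of $2^q$ points in the ball of radius $4$ in $\R^q$, with pairwise distances at least $2$. A maximal $2$-separated subset of the ball has at least this many points, by comparing volumes. Given $\bm p=(p_1,\cdots,p_n)\in\mathcal C^n$, put $p_j=0$ for $j\le0$ and $p_j=p_n$ for $j>n$.

Write $x=(z,y_0,y_1)\in\R\times\R^q\times\R^q$, and let $y_j$ stand for $y_{j\bmod2}$. With $w$ from Eq. \eqref{eq:w} and $\Gamma(t)=\int_{-\infty}^t\min\{1,(t'-4)_+\}dt'$, define
\begin{align*}
\chi(x)&=\sum_{j\in\mathbb Z}w(z-j)\,w(\|y_j-p_j\|),\qquad\bar\chi(x)=\sum_{j\in\mathbb Z}w(z-j)\,w(\|y_j-p_j\|/18),\\
\phi(x)&=z+4\chi+(2\chi-1)_+^2\,\bar\chi-\Gamma(z-n)-\Gamma(\|y_0\|)-\Gamma(\|y_1\|),\\
U(x)&=\max\{-1,\min\{1,\phi/n\}\}-8(1/2-\chi)_+.
\end{align*}
We add the subscript $\bm p$ when needed. For $z\in[j,j+1]$, only the indices $j$ and $j+1$ contribute, and their weights $w(z-j)$ and $w(z-j-1)$ sum to one. Hence $\chi,\bar\chi\in[0,1]$, $U\in[-5,1]$, $U(0)=5/n$, and $\phi\le\min\{z+5,n+10\}$. The gradients of $\chi$ and $\phi$ are bounded and Lipschitz with absolute constants, and $U$ is $\cO(1)$-Lipschitz.

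\begin{lemma}\label{lem:geometry}
There are absolute constants $c_1,\varrho\in(0,1)$ such that $U$ varies by at most $0.01$ over distance $\varrho$, and
\[
\nabla\phi(\theta)^T\nabla U(x)\ge c_1/n
\]
for almost every $x$ with $|U(x)|<1$ and every $\theta$ with $\|\theta-x\|\le\varrho$.
\end{lemma}
\begin{proof}
Write $z=j+t$ with $j\in\mathbb Z$ and $t\in[0,1]$. Let $l_1=\|y_j-p_j\|$ and $l_2=\|y_{j+1}-p_{j+1}\|$. The expression $\Phi=t+4\chi+(2\chi-1)_+^2\bar\chi$ is a fixed $C^1$ function of $(t,l_1,l_2)$. Both $\Phi$ and $\chi$ are non-increasing in $l_1$ and $l_2$. Their gradients in a block $y_i$, $i\in\{j,j+1\}$, are thus non-negative multiples of $p_i-y_i$. The gradient of $-\Gamma(\|y_i\|)$ is a non-negative multiple of $-y_i$ and vanishes for $\|y_i\|\le4$. It therefore has a non-negative inner product with both.

\emph{Step 1: if $1/4\le\chi\le1/2$, then $\nabla\phi^T\nabla\chi\ge1/2$.} Put $t_1=w(t)$, $t_2=1-t_1$ and $e_i=w(l_i)$, so that $\chi=t_1e_1+t_2e_2$. Since $(w')^2=\pi^2w(1-w)$,
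\begin{align*}
\|\nabla\chi\|^2/\pi^2&=t_1t_2(e_1-e_2)^2+\textstyle\sum_it_i^2e_i(1-e_i),\\
\chi(1-\chi)&=t_1t_2(e_1-e_2)^2+\textstyle\sum_it_ie_i(1-e_i).
\end{align*}
Each term in the second line is at most half the square root of the term above it. So $\chi(1-\chi)\le\frac{\sqrt3}{2\pi}\|\nabla\chi\|$, and $\|\nabla\chi\|\ge1/2$. In this range the term $(2\chi-1)_+^2\bar\chi$ has zero gradient, and $0\le1-\Gamma'\le1$. Hence $\nabla\phi^T\nabla\chi\ge4\|\nabla\chi\|^2-\|\nabla\chi\|\ge1/2$.

\emph{Step 2: if $\chi\ge1/4$ and $\phi<n$, then $\|\nabla\phi\|\ge c_0$ for an absolute $c_0>0$.} If some $\|y_i\|\ge5$, the gradient in that block has norm at least one. Otherwise $l_1,l_2\le9$, and $\phi<n$ forces $z\le n+4$. Then $\|\nabla\phi\|\ge\|\nabla\Phi\|$. By compactness, it suffices to show that $\nabla\Phi\ne0$ on $\{\chi\ge1/4\}\subset[0,1]\times[0,9]^2$.

For $\chi\le1/2$, Step 1 gives $\|\nabla\Phi\|\ge4\|\nabla\chi\|-1\ge1$. For $\chi>1/2$, the term with $\bar\chi$ makes $\partial\Phi/\partial l_i<0$ unless $t_i=0$ or $l_i=0$. If both of these partial derivatives vanish, then $t\in\{0,1\}$ or $l_1=l_2=0$. In either case $\partial_t\chi=\partial_t\bar\chi=0$, so $\partial_t\Phi=1$.

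\emph{Step 3.} Almost everywhere,
\[
\nabla U=\tfrac1n\mathbf 1\{|\phi|<n\}\nabla\phi+8\cdot\mathbf 1\{\chi<1/2\}\nabla\chi.
\]
If $|U(x)|<1$, then $\chi>1/4$, $\phi>-n$, and at least one indicator equals one. Take $\varrho$ small, using that $\nabla\phi$ and $U$ are Lipschitz. Then $\nabla\phi(\theta)^T\nabla\phi(x)\ge c_0^2/2$ when the first indicator is one, and $\nabla\phi(\theta)^T\nabla\chi(x)\ge1/4$ when the second is one.
\end{proof}

Define the \emph{level} $\operatorname{lev}(x)$ as the largest $j\in\{1,\cdots,n\}$ with $\min_{i\in\{0,1\}}\|y_i-p_j\|<1$, or $0$ if there is none. For $0\le j<n$, obtain $U^j$ from $U$ by deleting the terms of index greater than $j$ from $\chi$ and $\bar\chi$. The function $U^j$ depends on $\bm p$ only through $p_1,\cdots,p_j$.

\begin{lemma}\label{lem:level}
Let $0\le j<n$. If $\operatorname{lev}(x)\le j$, then $|U(x)-U^j(x)|\le1/n$ and $U(x)\le(j+6)/n$. If $\operatorname{lev}(x)<j$, then $U(x)=U^j(x)$.
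\end{lemma}
\begin{proof}
Let $\operatorname{lev}(x)\le j$. The deleted terms of $\chi$ are zero, and $\bar\chi$ changes by at most one. This gives the first bound. If $\chi(x)=0$, then $U(x)<0$ and $\bar\chi$ has no effect, so the other claims hold. If $\chi(x)>0$, then $z<\operatorname{lev}(x)+1$, and so $\phi\le j+6$. If moreover $\operatorname{lev}(x)<j$, then $z<j$, and the deleted terms of $\bar\chi$ are zero as well.
\end{proof}

\subsection{The MDPs and the Policy Class}
A \emph{key} is an element of $\mathcal C^n\times\{1,\cdots,2^q\}$. The family has one MDP for each choice of a secret key $(\bm p,i^*)$. In the initial state $s_\circ$, the actions are all the keys and a default action.
\begin{itemize}
\item The secret key gives reward $r^*$ and returns to $s_\circ$.
\item Every other action gives reward zero and starts a phase of $H$ steps, with zero rewards and actions in $\R^d$. The state records the step number and the sum of these actions.
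\item Let $x$ be the average of the $H$ actions. The process then enters an absorbing state with reward one, with probability $1/2+\delta_0U_{\bm p}(x)$. Otherwise it enters an absorbing state with reward zero. Absorbing states have a single action.
\end{itemize}
We normalize returns by $\bar J=(J-Y/2)/(10\epsilon)$. Leaving $s_\circ$ at once and producing the average $x$ then has normalized return $U(x)$. For a constant $C_2\ge1$ fixed below, let
\begin{equation}\label{eq:rstar}
U^*=C_2n,\qquad hr^*=Y/2+10\epsilon U^*,\qquad h\sqrt{\eb}=10\epsilon(U^*-1/2).
\end{equation}
For large $h_0$ we have $r^*\in[0,1]$ and $5\delta_0\le1/4$. Also $\eb=\cO(\epsilon^2/h)$. Since $U^*>1$, the optimal policy always plays the secret key, and its normalized return is $U^*$. A policy has gap at most $h\sqrt{\eb}+\epsilon$ exactly when $\bar J\ge0.4$.

Let $\varsigma=d^{3/2}/\varrho$, $C_1=2/c_1$ and $\theta^0=0$. In the $H$-step phase, $\pi_\theta$ plays $\theta$ plus $\sqrt H/\varsigma$ times a vector of independent standard logistic variables. In $s_\circ$, it plays each key $(\bm p',i)$ with probability
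\[
\iota\exp\big(C_1\varsigma^2\phi_{\bm p'}(\theta)/n\big),
\]
and the default action otherwise. Since $\phi$ is bounded above, this is a policy for all small $\iota>0$. We choose $\iota$ last. The class does not depend on the secret key.

\subsection{Verifying the Assumptions}
Assumptions \ref{as:reward} and \ref{as:f} are immediate.

\textbf{Scores.} The score of a key is $C_1\varsigma^2\nabla\phi_{\bm p'}(\theta)/n$. In the $H$-step phase, the score has norm at most $\varsigma\sqrt{d/H}$, Lipschitz constant at most $\varsigma^2/H$, and covariance $\frac{\varsigma^2}{3H}I_d$. The score of the default action and its Lipschitz constant tend to zero uniformly as $\iota\to0$. We may thus take $G=\Theta(\varsigma^2/n)$ and $B=\cO(\varsigma^2/n)=\cO(G^2\sqrt h)$.

\textbf{Fisher information.} The probabilities of the keys and their gradients tend to zero uniformly in $\theta$ as $\iota\to0$. Hence $F_\rho(\theta)\to\mu_0I_d$ uniformly, where
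\[
\mu_0=\gamma(1-\gamma^H)\frac{\varsigma^2}{3H}=\Theta\Big(\frac{\varsigma^2}{n^2}\Big),\qquad\mu_0\le\frac{\varsigma^2}{n^2}.
\]
For small $\iota$, Assumption \ref{as:fisher} holds with $\mu_F=\mu_0/2$, and $\kappa=\cO(\varsigma^2)=\cO(d^3)$.

\textbf{Returns.} Under $\pi_\theta$, the average action is $\theta+\xi$, where the law of $\xi$ has a density and does not depend on $\theta$. A standard logistic variable has moment generating function $\pi t/\sin(\pi t)\le e^{2t^2}$ for $|t|\le1/2$. So $\E e^{\pm\varsigma\xi_i}\le e^2$, and
\begin{equation}\label{eq:tail}
\Pr(\|\xi\|>\varrho)\le2de^{2-d}\le n^{-2}.
\end{equation}
Let $\bar U(\theta)=\E U(\theta+\xi)$, and let $p(\theta)$ be the probability of the secret key. The Bellman equation at $s_\circ$ gives
\[
J(\theta)=\frac{pr^*+(1-p)(Y/2+10\epsilon\bar U)}{1-\gamma p}.
\]
As $\iota\to0$, it follows that $\bar J\to\bar U$ and $\nabla\bar J\to\nabla\bar U$ uniformly. By Lemma \ref{lem:geometry} and Eq. \eqref{eq:tail}, we have $|\bar J-U|\le0.02$ everywhere for small $\iota$.

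\textbf{Approximation error.} The measure $\nu^{\pi^*}$ is the point mass at $s_\circ$ and the secret key. There the advantage of $\pi_\theta$ equals $r^*-(1-\gamma)J(\theta)=(1-\gamma)(J^{\pi^*}-J(\theta))$. Define
\[
S(\theta)=\frac{C_1\varsigma^2}n\nabla\phi(\theta)^TF_\rho(\theta)^{-1}\nabla\bar J(\theta).
\]
By Eq. \eqref{eq:rstar}, Assumption \ref{as:transfer} says that $|S-(U^*-\bar J)|\le U^*-1/2$ on $\Theta_0$. Equivalently,
\begin{equation}\label{eq:twosided}
1/2-\bar J\le S\le2U^*-1/2-\bar J\qquad\text{on }\Theta_0.
\end{equation}
For small $\iota$, the function $S$ is uniformly within $0.1$ of
\[
S_0(\theta)=\frac{C_1\varsigma^2}{n\mu_0}\,\E\big[\nabla\phi(\theta)^T\nabla U(\theta+\xi)\big].
\]
The prefactor is at least $C_1n$ and is $\cO(n)$. So $|S_0|=\cO(n)$, and $S_0$ does not involve $C_2$. We fix $C_2$ with $|S_0|+2\le C_2n$. This gives the right inequality in \eqref{eq:twosided}.

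For the left inequality, let $\theta\in\Theta_0$. Then $\bar J(\theta)\ge\bar J(0)-0.1\ge-0.12$, so $U>-1$ within distance $\varrho$ of $\theta$. There are two cases.
\begin{itemize}
\item If $\bar J(\theta)\le0.9$, then also $U<1$ within that distance. Lemma \ref{lem:geometry} and Eq. \eqref{eq:tail} bound the expectation in $S_0$ from below by $c_1/n-\cO(n^{-2})\ge c_1/(2n)$. Thus $S_0\ge1$ and $S\ge0.9\ge1/2-\bar J$.
\item If $\bar J(\theta)>0.9$, we use in addition that $\nabla U=0$ almost everywhere on $\{U=1\}$. The expectation is at least $-\cO(n^{-2})$. Thus $S\ge-0.2\ge1/2-\bar J$.
\end{itemize}
The family is finite, so one value of $\iota$ works for all its members.

\subsection{Bounding the Progress of Any Algorithm}
Draw the secret key uniformly. Let the algorithm sample $N-1$ trajectories, and run its output $\hat\pi$ once as trajectory number $N$. Call this last trajectory \emph{lucky} if it starts with the secret key, or if its average action has level at least $j_0$.

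Consider first the modified MDP in which the secret key acts like all other keys. The interaction is then independent of $i^*$, so the secret key is played with probability at most $N2^{-q}\le n^{-7}$. The two MDPs can be coupled to agree until that happens. In the modified MDP, a trajectory amounts to a query $x$, answered by a Bernoulli variable with mean $1/2+\delta_0U(x)$.

Let $\tau_j$ be the index of the first query of level at least $j$, with $\tau_j=\infty$ if there is none. Thus $\tau_0=1$. For $0\le j<j_0$, define the event
\[
E_j=\{\tau_{j+1}\le N\ \text{ and }\ \tau_{j+1}<\tau_j+m_0\}.
\]
Since $N=j_0m_0$, a query of level at least $j_0$ can occur only if some $E_j$ does.

Fix $j$, $\bm p$, and the internal randomness of the algorithm and of $\hat\pi$. Let $\mathsf P$ be the law of the answers, and let $\mathsf Q$ be their law when $U$ is replaced by $U^j$. Stop just before the answer to query number $\min\{\tau_{j+1},\tau_j+m_0,N\}$. Each query is a function of the earlier answers, so this is a stopping rule, and the answers received determine $E_j$.

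By Lemma \ref{lem:level}, the answers before $\tau_j$ have the same conditional law under $\mathsf P$ and $\mathsf Q$. At most $m_0$ further answers are received. For each of them, the two means lie in $[1/4,3/4]$ and differ by at most $\delta_0/n$. The corresponding factor of the likelihood ratio has conditional second moment under $\mathsf Q$ at most
\[
1+\frac{16}{3}\Big(\frac{\delta_0}{n}\Big)^2\le1+\frac1{m_0}.
\]
So the stopped likelihood ratio has second moment at most $e$, and Cauchy--Schwarz gives $\mathsf P(E_j)\le\sqrt{e\,\mathsf Q(E_j)}$.

Now average over $\bm p$ and the internal randomness. Under $\mathsf Q$, the queries are independent of $p_{j+1},\cdots,p_n$. Each of the two blocks of a query is at distance less than one from at most one codeword. The average of $\mathsf Q(E_j)$ is therefore at most $2Nn2^{-q}\le2n^{-6}$. By Jensen's inequality and a union bound, in the original MDP,
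\[
\Pr(\text{lucky})\le n^{-7}+n\sqrt{2e}\,n^{-3}\le3n^{-2}.
\]

By Lemma \ref{lem:level}, a trajectory that is not lucky has $U(x)\le(j_0+5)/n\le0.1$. No behavior has normalized expected return above $U^*$. Hence $\bar J^{\hat\pi}\ge0.4$ requires the conditional probability of a lucky trajectory, given $\hat\pi$ and the secret key, to be at least $0.3/U^*$. By Markov's inequality,
\[
\Pr(\bar J^{\hat\pi}\ge0.4)\le\frac{U^*}{0.3}\cdot\frac3{n^2}=\frac{10C_2}n\le\frac12.
\]
This bound holds on average over the secret key, and thus for some member of the family. This proves Theorem \ref{thm:lower}.\qed

\end{document}
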